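\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmargin=3.3cm,vmargin=3.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fro}[1]{\|#1\|_{\mathsf{F}}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\mini}{minimize}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A Pathwise Proof for Stochastic Precision Matrix Computation]{Convergence of a Stochastic Algorithm for Regularized Precision Matrices via a Pathwise Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Precision matrix, graphical lasso, elastic net, stochastic proximal gradient}

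\begin{abstract}
Atchad\'e, Mazumder and Chen proposed to compute the elastic-net regularized precision matrix by a proximal gradient method in which each matrix inverse is replaced by a Gaussian sample covariance. Their main theorem states that, with high probability, the iterates stay positive definite and converge to the solution, and that their spectra have a square integrable upper bound. We give a short and elementary proof. An eigenvector computation shows that, outside any ball around the solution, an exact step reduces the distance to the solution by at least a fixed amount. Convergence and boundedness then follow from one scalar recursion that holds along each sample path. The proof uses no martingale theorem, no descent inequality and no a priori upper bound on the spectrum. It also improves the constants, and it gives convergence for batch sizes that grow just faster than logarithmically.
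\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $S$ be a $p\times p$ sample covariance matrix, or any positive semidefinite matrix, and let $\M_+$ be the cone of positive definite matrices. The elastic-net estimator of the precision matrix is the solution $\hat\theta$ of
\begin{equation}\label{problem}
\mini_{\theta\in\M_+}\;\; -\log\det\theta+\Tr(\theta S)+\underbrace{\lambda_1\sum_{i,j}|\theta_{ij}|+\lambda_2\sum_{i,j}\theta_{ij}^2}_{=:\,g(\theta)},
\end{equation}
where $\lambda_1=\alpha\lambda$ and $\lambda_2=(1-\alpha)\lambda/2$, for some $\lambda>0$ and $\alpha\in[0,1]$. The choice $\alpha=1$ gives the graphical lasso, and $\alpha=0$ gives a ridge estimator.

\subsubsection*{From inversion to sampling}
A proximal gradient step for Problem~\eqref{problem} requires the inverse of the current iterate $\theta$. \citet{AMC}, henceforth AMC, replace this inverse by the sample covariance of a batch drawn from $\mathbf N(0,\theta^{-1})$. Two features of the log-determinant make the resulting process hard to analyze. Its curvature blows up at the boundary of $\M_+$, so the iterates must be kept away from the boundary. Its curvature also vanishes at infinity, so the usual contraction estimate is useful only once the iterates are known to be bounded. Most of the original convergence proof is spent on the second difficulty. We show that it disappears when the contraction factor is computed a little more precisely.

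\subsection{Organization of the paper}
Section~\ref{sec:outline} recalls the theorem and compares the two proofs. Section~\ref{sec:step} describes a single proximal gradient step, and Section~\ref{sec:sto} states the results for the stochastic algorithm. Section~\ref{sec:proofs} contains their proofs. Related work and an elementary Gaussian estimate are in the appendix.

\section{Outline of the argument and contributions}\label{sec:outline}

\subsubsection*{The theorem}
Our subject is the convergence theorem of AMC (their Theorem~6), together with the accompanying rate (their Theorem~7). Let $N_k$ be the batch sizes, let $\epsilon>0$, and let $\ell=\ell_\star(\epsilon)$ be the constant in \eqref{ell} below. For a suitable starting point, the convergence theorem provides a random variable $\Psi\geq\ell$ such that all iterates have their spectrum in $[\ell,\Psi]$ with probability at least
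\begin{equation}\label{amc}
1-4p^2\sum_{j\geq1}\exp\left(-\min\left(1,\epsilon^2\ell^2/16\right)N_{j-1}\right).
\end{equation}
It adds that, if $\sum_jN_j^{-1}<\infty$, then $\PE(\Psi^2)<\infty$ and the iterates converge to $\hat\theta$ on this event.

\subsubsection*{The earlier proof}
The only proof we know of is the original one. It bounds the spectrum of $\hat\theta$ from both sides, and derives a descent inequality for the objective from two-sided Taylor estimates. The noise enters this inequality through an inner product, which is split into a martingale increment and a remainder. Doob's inequality then yields $\Psi$, and a second summation of the descent inequality yields convergence. The bound \eqref{amc} comes from polarization and a chi-squared inequality of \citet{LM}.

\subsubsection*{The present proof}
Write $b=\|\hat\theta\|_2$ and $d=\fro{\theta-\hat\theta}$, so that $\|\theta\|_2\leq b+d$. For the graphical lasso, \citet{GISTA} showed that an exact step with a small step-size $\gamma$ multiplies $d$ by at most $1-\gamma/\max(\|\theta\|_2,b)^2$. We use the factor $1-\gamma/(b\|\theta\|_2)$ instead, which has a three-line proof. The two factors guarantee that $d$ decreases by
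\[
\frac{\gamma d}{(b+d)^2}\qquad\text{and}\qquad\frac{\gamma d}{b(b+d)},
\]
respectively. The first quantity tends to zero as $d\to\infty$, so it cannot offset even a small error when $\theta$ is far from $\hat\theta$. The second is \emph{increasing} in $d$. Outside any ball around $\hat\theta$ it therefore outweighs all sufficiently small errors, and no cancellation between errors is needed.

The errors are in turn dominated by independent variables, because each batch is a linear image of a standard Gaussian batch. The probabilistic part of the proof thus reduces to a Chernoff bound, the Borel--Cantelli lemma and the second moment of a sum of independent variables. We keep one step of the earlier analyses, the lower bound on the eigenvalues, and we reprove it in full.

\subsection{Notation}
The space of symmetric $p\times p$ matrices is $\M$, with the semidefinite order $\succeq$, the Frobenius norm $\fro{\cdot}$ and the spectral norm $\|\cdot\|_2$. We often use
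\begin{equation}\label{norms}
\|A\|_2\leq\fro{A}\leq p\max_{i,j}|A_{ij}|.
\end{equation}
For $0<\ell\leq\psi\leq\infty$, the set $\M_+(\ell,\psi)$ consists of the matrices in $\M$ whose eigenvalues lie between $\ell$ and $\psi$. A \emph{sign matrix} of $u\in\M$ is any $Z\in\M$ with entries in $[-1,1]$ such that $Z_{ij}=\sign(u_{ij})$ whenever $u_{ij}\neq0$. A prime denotes transposition, and $x_+=\max(x,0)$.

\section{A proximal gradient step for Problem~\eqref{problem}}\label{sec:step}

Fix a step-size $\gamma>0$. For $A\in\M$, the minimizer of $g(u)+\fro{u-A}^2/(2\gamma)$ over $u\in\M$ is denoted by $\Prox_\gamma(A)$. It is the unique $u$ satisfying
\begin{equation}\label{prox}
(1+2\gamma\lambda_2)\,u=A-\gamma\lambda_1Z\quad\text{for some sign matrix $Z$ of $u$}.
\end{equation}
Explicitly, $u_{ij}=\sign(A_{ij})(|A_{ij}|-\gamma\lambda_1)_+/(1+2\gamma\lambda_2)$. This is a $1$-Lipschitz function of $A_{ij}$, so $\Prox_\gamma$ is $1$-Lipschitz in the Frobenius norm.

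The function $x\mapsto1/x-2\lambda_2x$ is strictly decreasing on $(0,\infty)$. For $\epsilon>0$, let $\ell_\star(\epsilon)$ be the positive solution $\ell$ of
\begin{equation}\label{ell}
\frac1\ell-2\lambda_2\ell=\mu_\epsilon,\qquad\text{where}\quad\mu_\epsilon=\|S\|_2+(\lambda_1+\epsilon)p.
\end{equation}
Thus $\ell_\star(\epsilon)=2/(\mu_\epsilon+\sqrt{\mu_\epsilon^2+8\lambda_2})$, which is the constant used by AMC. The first lemma lists the standard facts that we need about the solution.

\begin{lemma}\label{lem:sol}
Problem~\eqref{problem} has a unique solution $\hat\theta$. It satisfies $\hat\theta\succeq\ell_\star(\epsilon)I$ for every $\epsilon>0$, and $\hat\theta=\Prox_\gamma(\hat\theta+\gamma\hat\theta^{-1}-\gamma S)$.
\end{lemma}
\begin{proof}
Given in Section~\ref{pf:sol}.
\end{proof}

The second lemma describes a step in which the inverse is computed with an error $E$.

\begin{lemma}\label{lem:step}
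Let $\theta\in\M_+$, $E\in\M$ and $\theta^+=\Prox_\gamma(\theta+\gamma\theta^{-1}-\gamma S+\gamma E)$.
\begin{enumerate}
\item[(a)] Let $\ell=\ell_\star(\epsilon)$. If $\gamma\leq\ell^2$, $\theta\succeq\ell I$ and $\fro{E}\leq p\epsilon$, then $\theta^+\succeq\ell I$.
\item[(b)] Let $D=(\theta+\gamma\theta^{-1})-(\hat\theta+\gamma\hat\theta^{-1})$. If $\theta\succeq\sqrt\gamma I$ and $\hat\theta\succeq\sqrt\gamma I$, then
\[
\fro{\theta^+-\hat\theta}\leq\fro{D+\gamma E}\qquad\text{and}\qquad
\fro{D}\leq\left(1-\frac{\gamma}{\|\theta\|_2\|\hat\theta\|_2}\right)\fro{\theta-\hat\theta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Section~\ref{pf:step}.
\end{proof}

\section{The stochastic algorithm}\label{sec:sto}

Fix $\theta_0\in\M_+$ and positive integers $N_1,N_2,\dots$. At step $k\geq1$, conditionally on the past, the algorithm draws independent vectors $z_{k,1},\dots,z_{k,N_k}$ from $\mathbf N(0,\theta_{k-1}^{-1})$ and sets
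\begin{equation}\label{process}
\Sigma_k=\frac1{N_k}\sum_{i=1}^{N_k}z_{k,i}z_{k,i}',\qquad
\theta_k=\Prox_\gamma\big(\theta_{k-1}-\gamma(S-\Sigma_k)\big).
\end{equation}
If an iterate leaves $\M_+$, we freeze the process there. Define the exit time
\[
\tau(\ell,\psi)=\inf\{k\geq0:\ \theta_k\notin\M_+(\ell,\psi)\},\qquad\inf\emptyset=\infty.
\]
When $\psi$ is random, this definition is applied path by path.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $\ell=\ell_\star(\epsilon)$. Assume that $\gamma\leq\ell^2$ and $\theta_0\succeq\ell I$. Put
\[
\tau=\tau(\ell,\infty),\qquad\Psi=\sup_{0\leq k<\tau}\|\theta_k\|_2\in[\ell,\infty],
\]
so that $\tau(\ell,\Psi)=\tau$. Then the following hold.
\begin{enumerate}
\item[(i)] $\PP[\tau=\infty]\geq1-(p+p^2)\sum_{k\geq1}\exp(-\epsilon^2\ell^2N_k/8)$.
\item[(ii)] If $\sum_ke^{-cN_k}<\infty$ for every $c>0$, then $\theta_k\to\hat\theta$ almost surely on $\{\tau=\infty\}$.
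\item[(iii)] If $\sum_kN_k^{-1}<\infty$, then $\PE(\Psi^2)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:main}.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~6 of AMC, for the following reasons.
\begin{itemize}
\item \emph{Probability bound.} The bound in (i) is at least \eqref{amc}, since $p+p^2\leq4p^2$ and $\epsilon^2\ell^2/8\geq\min(1,\epsilon^2\ell^2/16)$. The shifted index in \eqref{amc} only adds a positive term to the sum, whatever value is assigned to $N_0$.
\item \emph{Batch sizes.} The condition $\sum_kN_k^{-1}<\infty$ implies the hypothesis of (ii), since $e^{-x}\leq1/x$ for $x>0$.
\item \emph{Starting point.} AMC also require an upper bound on $\theta_0$. None is needed here.
\end{itemize}

\begin{remark}
The condition $\gamma\leq\ell_\star(\epsilon)^2$ is not printed in Theorem~6 of AMC, but their proof uses it through the argument of their Lemma~2. Without a step-size condition the statement is false. For an example, take $p=1$, $S=\lambda=\alpha=\epsilon=\gamma=1$ and $\theta_0=\ell_\star(\epsilon)=1/3$. The exact iteration gives $\theta_1=4/3$ and $\theta_2=1/12$. With $N_k=n(k+1)^2$ and $n\to\infty$, the law of large numbers gives $\PP[\tau\leq2]\to1$, although \eqref{amc} tends to $1$.
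\end{remark}

\subsubsection*{Growth of the batch size}
By (i), the iterates remain above $\ell I$ with probability at least $1-\delta$ as soon as
\[
N_k\geq\frac{8}{\epsilon^2\ell^2}\log\frac{(p+p^2)k(k+1)}{\delta}\qquad\text{for all }k\geq1.
\]
By (ii), they converge on that event if also $N_k/\log k\to\infty$. The speed of convergence is described by the next result.

\begin{theorem}\label{thm:rate}
Let $0<\ell\leq\psi\leq\infty$. Assume that $\theta_0,\hat\theta\in\M_+(\ell,\psi)$ and $\gamma\leq\ell^2$, and put $\rho=1-\gamma/\psi^2$. Then, for all $k\geq1$,
\[
\PE\left[\one_{\{\tau(\ell,\psi)>k\}}\fro{\theta_k-\hat\theta}^2\right]
\leq\rho^{2k}\fro{\theta_0-\hat\theta}^2+\frac{\gamma^2(p+p^2)}{\ell^2}\sum_{j=1}^k\frac{\rho^{2(k-j)}}{N_j}.
\]
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:rate}.
\end{proof}

Theorem~7 of AMC is the weaker bound with $\rho$ in place of $\rho^2$ and with the last term doubled.

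\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:sol}}\label{pf:sol}
\begin{proof}
We have $\Tr(\theta S)\geq0$ and $\sum_{i,j}|\theta_{ij}|\geq\Tr\theta$. Hence the objective is at least $\sum_i(-\log\sigma_i+\lambda_1\sigma_i+\lambda_2\sigma_i^2)$, where the $\sigma_i$ are the eigenvalues of $\theta$. Its sublevel sets are therefore compact subsets of $\M_+$. Being strictly convex, it has a unique minimizer $\hat\theta$. The first-order condition reads
\[
\hat\theta^{-1}-2\lambda_2\hat\theta=S+\lambda_1Z\quad\text{for some sign matrix $Z$ of $\hat\theta$}.
\]
This is \eqref{prox} with $u=\hat\theta$ and $A=\hat\theta+\gamma\hat\theta^{-1}-\gamma S$, which proves the fixed point identity. By \eqref{norms}, it also shows that each eigenvalue $\sigma$ of $\hat\theta$ satisfies $1/\sigma-2\lambda_2\sigma\leq\|S\|_2+\lambda_1p\leq\mu_\epsilon$. Comparison with \eqref{ell} gives $\sigma\geq\ell_\star(\epsilon)$.
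\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}
\begin{proof}
(a) The function $x+\gamma/x$ increases on $[\sqrt\gamma,\infty)$, so $\theta+\gamma\theta^{-1}\succeq(\ell+\gamma/\ell)I$. By \eqref{prox}, \eqref{norms} and \eqref{ell},
\begin{align*}
(1+2\gamma\lambda_2)\theta^+&=\theta+\gamma\theta^{-1}-\gamma(S+\lambda_1Z-E)\\
&\succeq(\ell+\gamma/\ell-\gamma\mu_\epsilon)I=(1+2\gamma\lambda_2)\ell I.
\end{align*}

(b) The first inequality follows from the fixed point identity, because $\Prox_\gamma$ is $1$-Lipschitz. For the second, take orthonormal bases with $\theta u_i=a_iu_i$ and $\hat\theta v_j=b_jv_j$. Since $D=(\theta-\hat\theta)-\gamma\theta^{-1}(\theta-\hat\theta)\hat\theta^{-1}$,
\[
u_i'Dv_j=\Big(1-\frac{\gamma}{a_ib_j}\Big)u_i'(\theta-\hat\theta)v_j,
\qquad\text{where}\quad0\leq1-\frac{\gamma}{a_ib_j}\leq1-\frac{\gamma}{\|\theta\|_2\|\hat\theta\|_2}.
\]
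Square and sum over $i$ and $j$, using $\sum_{i,j}(u_i'Av_j)^2=\fro{A}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
The assertions depend only on the law of the sequence $(\theta_k)$. We may therefore take $z_{k,i}=\theta_{k-1}^{-1/2}\xi_{k,i}$, where all the $\xi_{k,i}$ are independent $\mathbf N(0,I)$ vectors. Let $W_k=N_k^{-1}\sum_i\xi_{k,i}\xi_{k,i}'$ and $\eta_k=\fro{W_k-I}/\ell$. The variables $\eta_k$ are independent. Whenever $\theta_{k-1}\succeq\ell I$, the update \eqref{process} is the step of Lemma~\ref{lem:step} with the error
\begin{equation}\label{error}
E_k=\Sigma_k-\theta_{k-1}^{-1}=\theta_{k-1}^{-1/2}(W_k-I)\theta_{k-1}^{-1/2},\qquad\fro{E_k}\leq\eta_k.
\end{equation}
A direct Gaussian computation (Lemma~\ref{lem:gauss}) gives
\begin{equation}\label{noise}
\PE(\eta_k^2)=\frac{p+p^2}{\ell^2N_k},\qquad
\PP\left[\eta_k>ps/\ell\right]\leq(p+p^2)e^{-N_ks^2/8}\quad(0<s\leq1).
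\end{equation}

\medskip\noindent\textbf{Proof of (i).}
By Lemma~\ref{lem:step}(a) and induction, $\tau=\infty$ if $\eta_k\leq p\epsilon$ for all $k$. Apply a union bound and \eqref{noise} with $s=\epsilon\ell$. This choice is allowed because $1/\ell\geq\mu_\epsilon\geq\epsilon$.

\medskip\noindent\textbf{The pathwise recursion.}
Let $b=\|\hat\theta\|_2$ and $d_k=\fro{\theta_k-\hat\theta}$. Fix a radius $r>0$, and put
\[
x_k=(d_k-r)_+,\qquad h=\frac{r}{b(b+r)}.
\]
Let $1\leq k<\tau$ and $m=\max(d_{k-1},r)=r+x_{k-1}$. Then $d_{k-1}\leq m$ and $\|\theta_{k-1}\|_2\leq b+m$. Since $\theta_{k-1},\hat\theta\succeq\ell I\succeq\sqrt\gamma I$, Lemma~\ref{lem:step}(b) and \eqref{error} give
\[
d_k\leq\Big(1-\frac{\gamma}{b(b+m)}\Big)m+\gamma\eta_k\leq m-\gamma h+\gamma\eta_k.
\]
The last step uses $m/(b+m)\geq r/(b+r)$. Subtracting $r$, we obtain
\begin{equation}\label{recursion}
x_k\leq\big(x_{k-1}+\gamma(\eta_k-h)\big)_+,\qquad1\leq k<\tau.
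\end{equation}

\medskip\noindent\textbf{Proof of (ii).}
By \eqref{noise} and the Borel--Cantelli lemma, $\eta_k\to0$ almost surely. Consider a path on which $\eta_k\to0$ and $\tau=\infty$. For all large $k$, \eqref{recursion} gives $x_k\leq(x_{k-1}-\gamma h/2)_+$. Hence $x_k=0$, that is $d_k\leq r$, from some index on. As $r>0$ was arbitrary, $d_k\to0$.

\medskip\noindent\textbf{Proof of (iii).}
Take $r=1$ and $Y_k=(\eta_k-h)_+$. By \eqref{recursion}, $x_k\leq x_{k-1}+\gamma Y_k$ for $1\leq k<\tau$. Since $\|\theta_k\|_2\leq b+1+x_k$, it follows that
\[
\Psi\leq b+1+x_0+\gamma\sum_{k\geq1}Y_k.
\]
The $Y_k$ are independent and satisfy $0\leq Y_k\leq\min(\eta_k,\eta_k^2/h)$. Moreover, $V=\sum_k\PE(\eta_k^2)$ is finite by \eqref{noise}. Expanding the square, we find
\[
\PE\Big[\Big(\sum_kY_k\Big)^2\Big]\leq\sum_k\PE(Y_k^2)+\Big(\sum_k\PE(Y_k)\Big)^2\leq V+\frac{V^2}{h^2}<\infty.\qedhere
\]
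\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}
\begin{proof}
We use the same construction, for which \eqref{error} and \eqref{noise} hold with any $\ell>0$. Now let $\tau=\tau(\ell,\psi)$ and $\F_k=\sigma(W_1,\dots,W_k)$. On $\{\tau>k-1\}$, Lemma~\ref{lem:step}(b) gives $d_k\leq\fro{D+\gamma E_k}$, where $D$ is $\F_{k-1}$-measurable and $\fro{D}\leq\rho\,d_{k-1}$. On this event $E_k$ has conditional mean zero, so
\[
\PE(d_k^2\mid\F_{k-1})\leq\rho^2d_{k-1}^2+\gamma^2\PE(\eta_k^2).
\]
As $\{\tau>k\}\subset\{\tau>k-1\}\in\F_{k-1}$, the numbers $q_k=\PE(\one_{\{\tau>k\}}d_k^2)$ satisfy
\[
q_k\leq\rho^2q_{k-1}+\frac{\gamma^2(p+p^2)}{\ell^2N_k},\qquad q_0=d_0^2.
\]
The theorem follows by induction on $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alber et~al.(2003)]{ARY}
Alber, Y., Reich, S. and Yao, J.-C. (2003).
Iterative methods for solving fixed-point problems with nonself-mappings in Banach spaces.
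\emph{Abstr. Appl. Anal.} \textbf{2003}, no.~4.

\bibitem[Atchad\'e et~al.(2014)]{AFM}
Atchad\'e, Y.~F., Fort, G. and Moulines, E. (2014).
On perturbed proximal gradient algorithms. arXiv:1402.2365.

\bibitem[Atchad\'e, Mazumder and Chen(2015)]{AMC}
Atchad\'e, Y.~F., Mazumder, R. and Chen, J. (2015).
Scalable algorithms for regularized precision matrices via stochastic optimization. arXiv:1509.00426.

\bibitem[Combettes and Pesquet(2015)]{CP}
Combettes, P.~L. and Pesquet, J.-C. (2015).
Stochastic approximations and perturbations in forward-backward splitting for monotone operators. arXiv:1507.07095.

\bibitem[Dalal and Rajaratnam(2014)]{DR}
Dalal, O. and Rajaratnam, B. (2014).
G-AMA: Sparse Gaussian graphical model estimation via alternating minimization. arXiv:1405.3034.

\bibitem[Guillot et~al.(2012)]{GISTA}
Guillot, D., Rajaratnam, B., Rolfs, B.~T., Maleki, A. and Wong, I. (2012).
Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532.

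\bibitem[Kittaneh(1985)]{Kit}
Kittaneh, F. (1985).
On Lipschitz functions of normal operators.
\emph{Proc. Amer. Math. Soc.} \textbf{94}, 416--418.

\bibitem[Laurent and Massart(2000)]{LM}
Laurent, B. and Massart, P. (2000).
Adaptive estimation of a quadratic functional by model selection.
\emph{Ann. Statist.} \textbf{28}, 1302--1338.

\bibitem[Lindley(1952)]{Lin}
Lindley, D.~V. (1952).
The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.} \textbf{48}, 277--289.

\bibitem[Nesterov(2004)]{Nes}
Nesterov, Y. (2004).
\emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Price et~al.(2020)]{PMS}
Price, B.~S., Molstad, A.~J. and Sherwood, B. (2020).
Estimating multiple precision matrices with cluster fusion regularization. arXiv:2003.00371.

\bibitem[Rakotch(1962)]{Rak}
Rakotch, E. (1962).
A note on contractive mappings.
\emph{Proc. Amer. Math. Soc.} \textbf{13}, 459--465.

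\bibitem[Rosasco et~al.(2014)]{RVV}
Rosasco, L., Villa, S. and V\~u, B.~C. (2014).
A stochastic forward-backward splitting method for solving monotone inclusions in Hilbert spaces. arXiv:1403.7999.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

Apart from AMC, the closest work is the deterministic analysis of the graphical lasso by \citet{GISTA}. The reduction to the map $\theta\mapsto\theta+\gamma\theta^{-1}$, through the fixed point identity and the Lipschitz property of the proximal map, is taken from their Lemma~3, where that map is estimated through its Jacobian. \citet{DR} obtain the same contraction factor for a dual method, and \citet{PMS} extend the approach to the elastic net. Lemma~\ref{lem:sol} and Lemma~\ref{lem:step}(a) follow \citet{GISTA} and AMC.

General convergence theorems for stochastic proximal gradient methods are given by \citet{AFM}, \citet{RVV} and \citet{CP}. They assume a Lipschitz gradient or a cocoercive operator on the whole domain, which fails here, and their almost sure statements rest on martingale or supermartingale convergence. A localized version of these theorems would still leave parts (i) and (iii) of Theorem~\ref{thm:main} to be proved. The expansion of the square in Section~\ref{pf:rate} is standard in this literature.

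The remaining tools are classical. Comparing two matrices in their respective eigenbases is the usual way to prove Frobenius norm Lipschitz bounds for matrix functions; see \citet{Kit} for such bounds. The form of the decrease $d/(b(b+d))$ parallels the gradient inequality for self-concordant functions \citep[Section~4.1]{Nes}. Contraction factors that depend on the distance go back to \citet{Rak}, and the stability of weakly contractive iterations under perturbations is studied by \citet{ARY}, among others. With equality, \eqref{recursion} is the waiting time recursion of \citet{Lin}. What this paper adds is the observation that the process \eqref{process} obeys such a recursion with independent inputs, however large the iterates are, and that this suffices for the theorem.

\section{A Technical Lemma and Its Proof}\label{app:gauss}

\begin{lemma}\label{lem:gauss}
Let $\xi_1,\dots,\xi_N$ be independent $\mathbf N(0,I)$ vectors in $\mathbb R^p$, and let $W=N^{-1}\sum_i\xi_i\xi_i'$. Then, for $0<s\leq1$,
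\[
\PE\big(\fro{W-I}^2\big)=\frac{p+p^2}{N},\qquad
\PP\big[\fro{W-I}>ps\big]\leq(p+p^2)e^{-Ns^2/8}.
\]
\end{lemma}

\begin{proof}
Let $u$ and $v$ be independent standard normal variables. Each entry of $W-I$ is an average of $N$ independent copies of a centered variable $X$. On the diagonal $X=u^2-1$, with variance $2$. Off the diagonal $X=uv$, with variance $1$. Summing the variances of the entries gives the first claim.

For $|t|\leq1/4$, the identity $\PE(e^{tu^2})=(1-2t)^{-1/2}$ yields
\begin{align*}
\log\PE\big(e^{t(u^2-1)}\big)&=\sum_{n\geq2}\frac{(2t)^n}{2n}\leq\frac{t^2}{1-2|t|}\leq2t^2,\\
\log\PE\big(e^{tuv}\big)&=\log\PE\big(e^{t^2u^2/2}\big)=-\tfrac12\log(1-t^2)\leq2t^2.
\end{align*}
By Markov's inequality with $t=\pm s/4$, a given entry of $W-I$ exceeds $s$ in absolute value with probability at most $2e^{N(s^2/8-s^2/4)}=2e^{-Ns^2/8}$. The second claim follows from \eqref{norms} and a union bound over the $(p+p^2)/2$ entries on or above the diagonal.
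\end{proof}

\end{document}
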